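# When Strength Has the Last Word: A Sharp Threshold for Team Formation in Large Action Spaces

Claude

*Autonomous unpublished manuscript*

**Abstract.** As the action space grows, a diverse team of weak voting agents can overtake a uniform team of copies of the best agent, and then be overtaken in turn. When is the uniform team safe from every challenger, whatever the team size? How often can the lead change before that? Suppose that r actions are good and that the other agents are less accurate than the best one by at least δ. We prove a sharp threshold of order δ^{−(r+2)}, with an explicit constant, for the number of actions over which the best agent spreads its errors. Above it, the uniform team is the unique optimal team of every size. Below it, the uniform team is beaten at a size of order 1/δ. With one good action the threshold is cubic, although small teams suggest δ^{−1} and error exponents suggest δ^{−2}. We also show that two fixed teams can exchange a lead of size β as many as Θ(1/β) times as the action space grows, and that this order is optimal.

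**Keywords:** Team Formation · Plurality Voting · Diversity

## 1 Introduction

The simplest way to build a voting team is to run many copies of the best available agent. Marcolino, Xu, Jiang, Tambe, and Bowring (2014) [11] explain why this can be a mistake in large action spaces: weaker agents may scatter their errors more widely, so that their wrong votes rarely coincide. They also observe that the advantage is temporary. If the errors of the best agent spread too, however slowly, its copies eventually regain the lead.

That observation concerns teams of a fixed size. It does not say whether some size of action space makes the uniform team right for all team sizes at once. Nor does it say whether the first comeback of the uniform team is final.

In this paper we answer both questions. Suppose the best agent finds the single good action with probability $p$ and otherwise picks one of $d$ actions uniformly, while all other agents have accuracy at most $p-\delta$. We show that, as $\delta\to0$, the uniform team becomes optimal for every team size at
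$$d\sim\kappa_1\,\frac{p(1-p)^2}{\delta^3},\qquad \kappa_1\approx0.216 .$$
Optimality here is exact, and holds against all mixtures of copies and weaker agents. With $r$ good actions the exponent becomes $r+2$. The hardest challengers have intermediate size, so they are missed both by fixing the number of agents and by sending it to infinity.

Finally, we show that a comeback need not be final. Two teams whose tails cover fixed fractions of the action space can trade the lead arbitrarily often.

## 2 Related Work

We begin with team formation. Hong and Page (2004) [5] compare diversity and ability for agents that can evaluate solutions. Marcolino, Jiang, and Tambe (2013) [10] and Jiang *et al.* (2014) [6] do so for agents that vote. The closest work is [11], from which we take the model, the setting with several good actions, and the comeback phenomenon. For a fixed team, [11] bounds the distance to the limiting performance by $\Theta(1/d)$. The constants in its upper and lower bounds differ by a factor exponential in the team size, so they cannot locate our threshold.

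In social choice, List and Goodin (2001) [8] extend the jury theorem to plurality voting. Aeeneh, Zlatanov, and Yu (2023) [1] give finite-sample error bounds. Cordero-Encinar and Duncan (2025) [3] give such bounds together with the exact error exponent. Our comparison needs more precision: at the critical team size $n$, the Chernoff bound of [3] exceeds the true error by a factor of order $n^2$, while the competing teams differ by a constant factor.

In machine learning, Komiyama, Oba, and Oyamada (2025) [7] optimize mixtures of language models in the limit of infinitely many votes. Teng *et al.* (2026) [13] give a sufficient condition for heterogeneity to compensate for lower accuracy in three-member teams. Liu (2026) [9] studies how voting accuracy can change course as votes are added. We know of no earlier threshold for optimality at all team sizes, or count of lead changes as actions are added.

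Section 4 uses two classical ideas. The first is the scale of $k$-fold birthday coincidences; see Diaconis and Mosteller (1989) [4]. The second is that spreading errors more evenly helps identical voters. This follows from Rinott (1973) [12] and is stated for plurality voting in [2].

## 3 Model for Analysis of Strength and Diversity

Actions $a_0,\dots,a_{r-1}$ are *good* and all others are *bad*. Each of $n$ agents votes independently, with agent $i$ choosing $a_j$ with probability $p_{i,j}$. The plurality winner is played. Ties are broken by a uniformly random priority order on the actions. The *error* of a team is the probability that a bad action wins, and the *loss* is this probability given the votes. Two agents *collide* if they vote for the same bad action.

The *accuracy* of agent $i$ is its probability of a good vote. Let $\bar p_i$ be its probability of a bad vote. Its *odds* are $\omega_{i,j}=p_{i,j}/\bar p_i$ for $j<r$, and its *tail* is the distribution $q_{i,j}=p_{i,j}/\bar p_i$ on $j\ge r$. A tail is *flat* if it is uniform on its support.

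The *best agent* plays the good actions with fixed probabilities $p_0,\dots,p_{r-1}>0$, whose sum is $p<1$. Its odds are $\omega_j=p_j/(1-p)$, and we put $\omega=\sum_j\omega_j$ and $P=\prod_j\omega_j$. Its tail $q$ covers $d$ actions. As in [11], we assume $q_{max}\le\alpha q_{min}$ for a constant $\alpha$, where $q_{min}$ is the least nonzero entry. Let
$$\sigma=\sum_jq_j^2,\qquad D=1/\sigma .$$
We call $D$ the *effective tail size*. We have $\sigma/\alpha\le q_{min}\le q_{max}\le\alpha\sigma$ and $d/\alpha\le D\le d$. For a flat tail, $D=d$.

A *rival* is an agent whose probabilities on the good actions satisfy $p'_j\le p_j$ and $\sum_{j<r} p'_j\le p-\delta$. Its tail is arbitrary, and may include actions that the best agent never plays. For $r=1$, a rival is any agent of accuracy at most $p-\delta$. A rival is *ideal* if its accuracy is exactly $p-\delta$ and its bad votes go to an action that no other member plays.

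The *uniform team* consists of $n$ copies of the best agent. A *challenger* is a team of $n$ copies and rivals that contains at least one rival. Its rivals may all be different. We write
$$\eta=\frac{\delta}{1-p},\qquad B=2^{r+1}(r+1),\qquad \Lambda=\frac{P}{\eta^{r+2}}=\frac{(1-p)^2\,p_0\cdots p_{r-1}}{\delta^{r+2}} .$$

An informal example shows where the cube comes from. Table 1 lists the main ways in which the uniform team fails. Collisions matter until $d$ is of order $n^3$. Replacing all copies by ideal rivals removes the last row, at the price of a factor $(1+\eta)^n$. This price stays bounded up to $n$ of order $1/\delta$, which suggests a threshold of order $\delta^{-3}$.

**Table 1:** Main sources of error for $r=1$ and a flat tail with $d\gg n^2$.

| Good votes | How the team fails | Probability divided by $(1-p)^n$ |
|---|---|---|
| 0 | always | $1$ |
| 1 | almost always | $\approx n\omega$ |
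| 2 | a colliding pair wins the tie | $\approx\frac{(n\omega)^2}{2}\cdot\frac{n^2}{2d}\cdot\frac12=n\omega\cdot\frac{n^3\omega}{8d}$ |

We turn to the formal analysis. Let $c=(c_0,\dots,c_{r-1})$ count the votes for the good actions, with sum $|c|$ and maximum $M$. First we show that only ideal rivals need to be considered.

**Lemma 1.** *The rivals of any challenger can be replaced by ideal rivals without increasing its error.*

*Proof.* Fix the priority order. If a good action wins, then a good action still wins after a bad vote is changed to a good one. So we may raise each rival's accuracy to $p-\delta$ while keeping $p'_j\le p_j$.

Next move a bad vote to an unused action. If $M\ge2$, a winning good action still wins. If $M\le1$, the loss is $1-|c|/n$ when there is no collision and 1 otherwise, and the move creates no collision. $\square$

The *weight* of an event is its probability divided by $\prod_i\bar p_i$. The event that exactly the agents in $G_j$ vote for $a_j$, for each $j<r$, has weight $\prod_j\prod_{i\in G_j}\omega_{i,j}$. Given this event, the other agents vote independently according to their tails. With $\Omega_j=\sum_i\omega_{i,j}$, it follows that
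$$\text{weight}(c)\le\prod_{j<r}\frac{\Omega_j^{c_j}}{c_j!}.\tag{1}$$
The surplus on the right consists of the terms that repeat an agent. So if $c$ is fixed and the odds are bounded away from 0 and ∞, then (1) is an equality up to a factor $1+O(1/n)$. Summing (1) also gives, for any $0<\theta\le1$,
$$\text{weight}(M\le w)\le\theta^{-rw}\exp\Big(\theta\sum_j\Omega_j\Big).\tag{2}$$

These estimates give the error of a team with vanishing relative error.

**Theorem 1.** *Fix $C$, and consider a team whose odds lie in $[1/C,C]$. Suppose that $q_{i,j}\le\mu:=Cn^{-(r+2)}$ whenever $a_j$ lies in the tails of two or more members. Let $\Omega=\prod_{j<r}\Omega_j$ and $\lambda=\sum_{i<i'}\sum_jq_{i,j}q_{i',j}$. Then the error is*
$$\Big(\prod_i\bar p_i\Big)\,\Omega\,\Big(1+\frac{\lambda\Omega}{2^r(r+1)}+O(1/n)\Big).$$

*Proof.* Since $\Omega=\Theta(n^r)$, it suffices to find the weight of failure up to $O(n^{r-1})$. Given that $w$ specified agents vote badly, they all agree with probability at most $\mu^{w-1}$. In particular $\lambda=O(n^{-r})$.

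Suppose $M\le1$. The vector $(1,\dots,1)$ has weight $\Omega(1+O(1/n))$ and loss at least $1-r/n$. The other vectors have total weight $O(n^{r-1})$. This case contributes $\Omega+O(n^{r-1})$.

Suppose $M=2$. Condition on the good votes, and let $X$ count the colliding pairs. The loss is at most $X$, and $\mathbb EX\le\lambda$. The vectors other than $(2,\dots,2)$ have total weight $O(n^{2r-1})$, so they contribute $O(n^{r-1})$.

For $(2,\dots,2)$, the loss is 0 if $X=0$ and $1/(r+1)$ if $X=1$. It therefore differs from $X/(r+1)$ by at most $X(X-1)$. We have $\mathbb EX=\lambda+O(n\mu)$ and $\mathbb EX(X-1)\le n^4\mu^2$, so the expected loss is $\lambda/(r+1)+O(n^{-r-1})$. The weight of this vector is $2^{-r}\Omega^2(1+O(1/n))$. It contributes $\lambda\Omega^2/(2^r(r+1))+O(n^{r-1})$.

Suppose $M=w\ge3$. Failure requires $w$ equal bad votes. By (2) with $\theta=1/n$, these cases contribute
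$$O\Big(\sum_{w\ge3}n^{rw}\,\frac{n^w\mu^{w-1}}{w!}\Big)=O(n^{3r+3}\mu^2)=O(n^{r-1}).\qquad\square$$

**Corollary 1.** *Let $\delta\to0$, with $n\eta\to t\in(0,\infty)$, $k/n\to x$, and $Pn^{r+2}\sigma/B\to A<\infty$. A team of $k$ copies and $n-k$ ideal rivals has error*
$$(1-p)^nPn^r\Big(e^{t(1-x)}(1+Ax^2)+o(1)\Big).$$

*Proof.* Apply Theorem 1 with $\prod_i\bar p_i=(1-p)^n(1+\eta)^{n-k}$, $\Omega\sim Pn^r$ and $\lambda=\binom k2\sigma$. $\square$

In this limit, a fraction $x$ of copies does better than the uniform team when
$$A\big(1-x^2e^{t(1-x)}\big)>e^{t(1-x)}-1.\tag{3}$$
This leads us to define
$$\kappa_r=\sup_{t>0,\ 0\le x<1}\ \frac{t^{r+2}}{B}\cdot\frac{1-x^2e^{t(1-x)}}{e^{t(1-x)}-1}.\tag{4}$$
Taking $x=0$ shows that $\kappa_r>0$. The second fraction is always at most $2/t$. For $t\ge4$ it is positive only if $x<1/2$, and then it is at most $1/(e^{t/2}-1)$. Hence $\kappa_r<\infty$.

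Corollary 1 does not cover very small or very large teams. It also cannot detect the effect of replacing only a few copies. Our main result shows that (4) nevertheless gives the threshold against all challengers.

**Theorem 2.** *Fix $p_0,\dots,p_{r-1}$, $\alpha$ and $0<\epsilon<\kappa_r$. There is $\rho<1$ such that the following holds for all sufficiently small $\delta$.*

*(a) If $D\ge(\kappa_r+\epsilon)\Lambda$, then for every $n\ge1$ the uniform team has strictly smaller error than every challenger.*

*(b) If $D\le(\kappa_r-\epsilon)\Lambda$, then for some $n=\Theta(1/\delta)$ there is a challenger whose error is at most $\rho$ times that of the uniform team.*

*Proof of (a).* Suppose there is a sequence of counterexamples with $\delta\to0$. By Lemma 1 we may assume their rivals are ideal. Let $\ell\ge1$ be the number of rivals, and put
$$y=\ell/n,\qquad x=1-y,\qquad t=n\eta,\qquad g=(1+\eta)^\ell,\qquad\kappa=\kappa_r+\epsilon .$$
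Note that $g-1\ge ty$. Let $\gamma=\eta+\delta/\min_jp_j$, which tends to 0. Each rival has $p'_j\ge p_j-\delta\ge(1+\eta)(1-\gamma)p_j$, so its odds are at least $(1-\gamma)\omega_j$. Implied constants depend only on the $p_j$, $\alpha$ and $\epsilon$.

We write the error of any team as $\mathbb EL+\mathbb Eh$, where:

- if $M\le1$, then $L=1-|c|/n$ and $h=(|c|/n)\,\mathbf 1\{\text{some pair collides}\}$;
- if $M\ge2$, then $L=0$ and $h=\mathbf 1\{\text{a bad action wins}\}$.

Thus $L$ is the loss without collisions and $h$ is the harm done by them.

*Step 1: what the rivals cost.* Replace copies by rivals one at a time. Each replacement can be coupled so that, with probability $\delta$ and independently of the other agents, one good vote becomes bad, and otherwise $c$ is unchanged. Such a change never decreases $L$. It increases $L$ by $1/n$ if the other agents cast no good vote. It increases $L$ by $1-r/n$ if they cast exactly one vote for each good action.

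When $i$ replacements have been made, the next one therefore raises $\mathbb EL/(1-p)^n$ by at least $\eta(1+\eta)^ib$, where
$$b=\frac1n+\Big(1-\frac rn\Big)(n-1)(n-2)\cdots(n-r)\,(1-\gamma)^rP .$$
The total increase is at least $(g-1)b$. We have $n^r=O(b)$ for all $n\ge1$, and $b\sim Pn^r$ if $n\to\infty$.

*Step 2: what the rivals save.* An outcome consists of the votes and the priority order. Let $\nu$ be the measure with density $h/(1-p)^n$ with respect to the law of the uniform team's outcome.

To each outcome with $h>0$ we attach a *witness* $W$. If $M=1$, it is the lexicographically first colliding pair. If $M\ge2$, it is the set of agents that voted for the winning action. Let $w=|W|$, and let $G$ be the set of good voters. Then $w\ge\max(2,M)$ and $|G|\le rw$.

Place the rivals in a uniformly random set $J$ of $\ell$ positions. For the moment give them the tail $q$. Given $J$, the law of this team has density at least $g(1-\gamma)^{|J\cap G|}$ with respect to that of the uniform team. Now move the bad votes in $J$ to the rivals' private actions, which produces the challenger. This leaves $h$ unchanged on outcomes whose witness is disjoint from $J$. So the challenger has $\mathbb Eh/(1-p)^n\ge\int gs\,d\nu$, where
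$$s=\mathbb E_J\big[(1-\gamma)^{|J\cap G|}\,\mathbf 1\{J\cap W=\emptyset\}\big].$$
Let $\Delta$ be the error of the challenger minus that of the uniform team, divided by $(1-p)^n$. We have shown that
$$\Delta\ge(g-1)b-\int(1-gs)\,d\nu.\tag{5}$$

We use three bounds on $s$:

(i) $1-gs\le1-s\le(r+1)wy$.

(ii) $s\ge x^2-y\big(\frac1{n-1}+w-2+\gamma rw\big)$.

(iii) If $y\le1/2$ and $w\le t/(4(r+1))$, then $gs\ge1$.

For (i), $s$ is at least the probability that $J$ misses $G\cup W$, and we apply the union bound. For (ii), $J$ misses two given members of $W$ with probability $x^2-xy/(n-1)$. It meets the rest of $W$ with probability at most $(w-2)y$, and $\gamma\,\mathbb E|J\cap G|\le\gamma rwy$. For (iii), draw $J$ one element at a time. Each draw hits $G\cup W$ with conditional probability at most $2(r+1)w/n\le\eta/2$. So $gs\ge((1+\eta)(1-\eta/2))^\ell\ge1$.

*Step 3: large witnesses are rare.* Let $\nu_w$ be the $\nu$-mass of the outcomes with $|W|=w$. These outcomes have $M\le w$ and $w$ equal bad votes. Given the good votes, the latter event has probability at most $n^w\sigma q_{max}^{w-2}/w!$.

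Put $z=nq_{max}^{1/(r+1)}$, and apply (2) with $\theta=\max(1,z)/n$. Since $\theta^{-1}\le n$ and $nq_{max}\theta^{-r}\le z$, we get
$$\nu_w\le\sigma n^{2r+2}e^{\omega(1+z)}\frac{z^{w-2}}{w!}.$$
The hypothesis of (a) says that $\sigma\le\eta^{r+2}/(\kappa P)$. Together with $q_{max}\le\alpha\sigma$, this gives
$$z=O\big(t\eta^{1/(r+1)}\big)=o(t),\qquad\nu_w=O\Big(b\,t^{r+2}e^{\omega z}\frac{z^{w-2}}{w!}\Big),\tag{6}$$
uniformly in $w$. Summing,
$$\sum_{w\ge2}we^w\nu_w=O\big(b\,t^{r+2}e^{(\omega+e)z}\big).\tag{7}$$

For $\nu_2$ we need the leading constant. If $c=(2,\dots,2)$, the action of the witness must precede all $r$ good actions in the priority order, which has probability $1/(r+1)$. The other vectors with $M\le2$ have total weight $O(n^{2r-1})$. By (1),
$$\nu_2\le\frac{n^2\sigma}2\Big(\frac{P^2n^{2r}}{2^r(r+1)}+O(n^{2r-1})\Big)\le\big(1+O(1/n)\big)\frac{t^{r+2}}{B\kappa}\,Pn^r.\tag{8}$$

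*Step 4: the comparison.* After passing to a subsequence, one of the following four cases holds. In each we show that eventually $\Delta>0$, which is a contradiction.

*Case $t\to0$.* By (5), (i) and (7), we have $\Delta\ge by\,(t-O(t^{r+2}))>0$.

*Case $t\to\tau\in(0,\infty)$.* Here $n\to\infty$ and $z\to0$. By (6), $\sum_{w\ge3}w\nu_w=o(b)$. By (8), the total mass $R$ of $\nu$ is then at most $\big(t^{r+2}/(B\kappa)+o(1)\big)b$. Also $g=e^{ty}+O(\eta y)$. Integrating (ii) gives
$$\int(1-gs)\,d\nu\le(1-x^2e^{ty})R+o(yb).$$
If $1-x^2e^{ty}$ is positive, it is at most $2y$. Whatever its sign, (4) therefore bounds the right side by $(\kappa_r/\kappa)(e^{ty}-1)b+o(yb)$. Hence
$$\Delta\ge(1-\kappa_r/\kappa)(e^{ty}-1)b-o(yb)\ge by\,\big((1-\kappa_r/\kappa)t-o(1)\big)>0 .$$

*Case $t\to\infty$ and $y>1/2$.* We have $g\ge e^{t/4}$. By (6) and (7), the total mass of $\nu$ is at most $be^{o(t)}$. So $\Delta\ge b(e^{t/4}-1-e^{o(t)})>0$.

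*Case $t\to\infty$ and $y\le1/2$.* Let $w_0=t/(4(r+1))$. Use (iii) for $w\le w_0$ and (i) for $w>w_0$. By (7),
$$\Delta\ge y\Big(bt-(r+1)\sum_{w>w_0}w\nu_w\Big)\ge by\,\big(t-e^{-w_0+o(t)}\big)>0 .\qquad\square$$

*Proof of (b).* Fix $(t,x)$ at which the expression in (4) exceeds $\kappa_r-\epsilon$, and let $n=\lceil t/\eta\rceil$. Consider the ratio of the least error of a challenger to the error of the uniform team. It suffices to show that every sequence of instances with $\delta\to0$ has a subsequence on which this ratio has upper limit below 1.

Pass to a subsequence on which $Pn^{r+2}\sigma/B\to A\le\infty$. The hypothesis gives $A\ge t^{r+2}/(B(\kappa_r-\epsilon))$. If $A$ is finite, then (3) holds, and Corollary 1 gives the claim.

If $A=\infty$, take $n$ ideal rivals. By Theorem 1 their error is $O((1-p)^nn^r)$. For the uniform team, the vector $(2,\dots,2)$ has weight $\Theta(n^{2r})$, and any collision then causes a loss of at least $1/(r+1)$. The $n-2r$ bad votes are all distinct with probability at most
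$$\prod_{i<n-2r}e^{-iq_{min}}\le\exp\Big(-\tbinom{n-2r}2\,\sigma/\alpha\Big).$$
So the error of the uniform team is at least a constant times $(1-p)^nn^r\min(n^r,n^{r+2}\sigma)$. The ratio tends to 0. $\square$

For $r=1$, numerical evaluation of (4) gives $\kappa_1\approx0.216$, near $t=2.46$ and $x=0.18$. The last successful challenger is thus a mixed team. It has about $2.46(1-p)/\delta$ members, of which about 18% are copies of the best agent.

The exponent does not depend on rivals being ideal. Any constant-factor advantage in tail size produces it.

**Corollary 2.** *Fix an integer $K\ge2$. For small $\delta$, there are $n=\Theta(1/\delta)$ and $d=\Theta(\delta^{-(r+2)})$ such that $n$ copies of a rival with a flat tail on $Kd$ actions beat $n$ copies of the best agent with a flat tail on $d$ actions.*

*Proof.* Let $p'_j=(1-\delta/p)p_j$. Choose $n$ and $d$ with $(1+\eta)^n\to\sqrt K$ and $Pn^{r+2}/(Bd)\to2\sqrt K$. By Theorem 1, the ratio of the errors tends to $(\sqrt K+2)/(2\sqrt K+1)<1$. $\square$

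Neither of the usual limits finds this threshold. Take $r=1$ and a flat tail.

- If $n$ is fixed, then $\nu$ has mass $O_n(1/d)$. By (5) and (i), the uniform team is optimal once $d\ge C_n/\delta$, for a constant $C_n$.
- If $n\to\infty$ first and $p>(1-p)/d$, its error is $\big(1-(\sqrt p-\sqrt{(1-p)/d})^2\big)^{n+o(n)}$ [3]. A team of rivals has error at least $(1-p+\delta)^n$, so it eventually loses once $d\ge4p(1-p)/\delta^2$.

Yet Theorem 2 shows that the uniform team is beaten at some size throughout the range $\delta^{-2}\ll d\ll\delta^{-3}$.

## 4 Analysis of Lead Changes

We now fix two teams and let the action space grow, as in the synthetic experiments of [11]. Let $r=1$, fix an integer $K\ge2$, and let there be $Kd$ bad actions. The uniform team has $n$ agents of accuracy $p$, sharing a flat tail on $d$ of these actions. The diverse team has $n$ agents of accuracy $p'<p$, with flat tails on all $Kd$. Only $d$ varies.

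Let $U(d)$ and $V(d)$ be the probabilities that the uniform and the diverse team play the good action. The teams *exchange a lead of $\beta$* at least $N$ times if there are $d_0<\dots<d_N$ at which $U-V$ alternates between being at least $\beta$ and at most $-\beta$. The experiments of [11] point to two exchanges.

**Theorem 3.** *For all $n,p,p'$, the teams exchange a lead of $\beta$ at most $1/\beta$ times. For every $K$ and all sufficiently small $\beta$, there are $n,p,p'$ for which they do so at least $0.48/\beta-3$ times.*

*Proof.* We first show that $U$ and $V$ are nondecreasing. Fix the number $c$ of good votes. Move a vote from one bad action to another that has at least as many votes. If the receiving action had at least $c$ votes, the loss becomes 1. Otherwise, the number of actions tied with the good one cannot fall. So the loss is a Schur-convex function of the bad counts.

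The expectation of a Schur-convex function of a multinomial vector is Schur-convex in the cell probabilities [12]. Hence widening a flat tail cannot increase the error. The total variation of $U-V$ is therefore at most 2, and each exchange uses at least $2\beta$ of it. This proves the upper bound.

For the lower bound, let $f_v(k)=e^{-v}v^k/k!$, let $T_v(k)=\sum_{i>k}f_v(i)$, and let $\xi_k(d)=n^k/(k!\,d^{k-1})$.

*Claim.* Fix $k\ge2$ and $Q>0$. Consider $n\to\infty$ copies of an agent with accuracy $v/n$ and a flat tail on $d$ actions. Suppose that $n/d\to0$, $\liminf\xi_k(d)\ge Q$ and $\limsup\xi_{k+1}(d)\le1/Q$. Then the team's success probability is within $6/Q+o(1)$ of $T_v(k)$.

The number $c$ of good votes is asymptotically Poisson with mean $v$, so we may condition on a fixed value of $c$. Let $Y_i$ count the bad actions with at least $i$ votes. For fixed $i$, we have $\mathbb EY_i\sim\xi_i(d)$. The count on one action is stochastically decreasing in the count on another. So the indicators in $Y_i$ are negatively correlated, and $\mathrm{Var}\,Y_i\le\mathbb EY_i$.

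If $c>k$, failure requires $Y_{k+1}\ge1$, which has probability at most $1/Q+o(1)$. If $c\le k$, then by Chebyshev's inequality the probability of success is at most
$$\mathbb E\frac1{1+Y_k}\le\Pr\big(Y_k\le\tfrac12\mathbb EY_k\big)+\frac2{\mathbb EY_k}\le\frac6{\mathbb EY_k}.$$
This proves the claim.

Now put $u=(0.12/\beta)^2$, $p=u/n$ and $p'=(u-\frac12)/n$. For each integer $k$ with $|k-u|\le\sqrt u$, let $Q_k=K^{(k-1)/2}$ and
$$d_k^-=\big\lceil n^{1+1/(k-1/2)}\big\rceil,\qquad d_k^+=\Big\lceil\big(n^k/(k!\,Q_k)\big)^{1/(k-1)}\Big\rceil .$$
Keep $\beta$ fixed and let $n\to\infty$. Comparing exponents shows that eventually $d_k^-<d_k^+<d_{k-1}^-$.

At $d=d_k^-$, both teams have $\xi_k\to\infty$ and $\xi_{k+1}\to0$. By the claim,
$$U-V\to I_k:=T_u(k)-T_{u-1/2}(k)=\int_{u-1/2}^uf_v(k)\,dv .$$

At $d=d_k^+$, the uniform team has $\xi_k(d)\to Q_k$ and $\xi_{k+1}(d)\to0$. The diverse team has $\xi_{k-1}(Kd)\to\infty$ and $\xi_k(Kd)\to1/Q_k$, so it needs one good vote fewer. By the claim,
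$$\liminf\,(V-U)\ge T_{u-1/2}(k-1)-T_u(k)-\frac{12}{Q_k}=f_{u-1/2}(k)-I_k-\frac{12}{Q_k}.$$

It remains to estimate these two leads as $u\to\infty$. For $v\in[u-\frac12,u]$ we have $\partial_v\ln f_v(k)=k/v-1=O(u^{-1/2})$, so $f_v(k)\sim f_u(k)$. Stirling's formula gives $f_u(k)\ge(1-o(1))/\sqrt{2\pi eu}$, and $1/Q_k$ is exponentially small in $u$. These estimates are uniform over our values of $k$. Both leads are therefore at least
$$\frac{1-o(1)}{2\sqrt{2\pi eu}}>\frac{0.12}{\sqrt u}=\beta$$
for small $\beta$, because $1/(2\sqrt{2\pi e})=0.1209\ldots$

There are finitely many values of $k$, so one large $n$ works for all of them. There are at least $2\sqrt u-1$ such values, giving at least $4\sqrt u-3=0.48/\beta-3$ exchanges. $\square$

## 5 Conclusion and Discussions

Copies of the best agent are optimal at every team size once its effective tail size passes $(\kappa_r+o(1))(1-p)^2p_0\cdots p_{r-1}/\delta^{r+2}$, and not before. Each additional good action raises the exponent by one, because good votes can then be split in more ways. Merging the good actions into one, as in the proof sketch of Theorem 5 of [11], would hide this dependence.

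Before the final comeback, the ranking of two teams can oscillate. As the action space grows, the largest group of equal bad votes shrinks in unit steps. The diverse team reaches each step first, and the uniform team recovers between steps. An observed comeback therefore need not persist in larger problems.

The results have limits. Theorem 2 is asymptotic in $\delta$. At the critical team size both errors are exponentially small in $1/\delta$, so the gain in part (b) is a constant factor in a small failure probability. For $r>1$ we assume that no rival favors a good action more than the best agent does. Theorem 3 concerns additive leads, but its construction uses large teams of agents with low accuracy. We leave open how the largest possible number of exchanges grows with $n$.
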